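# ON PRINCIPAL COMPONENTS AND AN ARBITRARY RESPONSE: A CRITERION FOR THE JOINT COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

*Abstract:* The tendency of a response $Y$ to correlate best with the leading principal components of a predictor $X$ has been explained by letting nature choose $\operatorname{Var}(X)$ and the regression coefficients independently. In this note nature chooses the covariance matrix of $(X,Y)$ in one piece, from an orthogonally invariant distribution, so that nothing singles out the response. For continuously differentiable densities, we show that the leading components are weakly favored at every value of $\operatorname{Var}(X)$, $\operatorname{Var}(Y)$ and $R^2$ if and only if the density satisfies a convexity condition on triples of eigenvalues. Geometrically, it must prefer prolate ellipsoids to oblate ones. Among invariant distributions, the inverse Wishart, matrix $F$ and lognormal favor the leading components, the Wishart is neutral, and the matrix beta favors the trailing ones. If the eigenvalues are instead independent and uniform on $(0,c)$, the probability that the last principal component is the best of all tends to about 0.44 as the dimension grows.

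*Key words and phrases:* Divided differences, orientationally uniform distribution, principal components, random covariance matrices, regression, stochastic ordering.

## 1. Introduction

Cook (2007) reviewed a long dispute over the practice of regressing a response $Y$ on the first few principal components of a $p$-dimensional predictor $X$. The objection, voiced by Cox (1968) and illustrated with data by Jolliffe (1982), is that the components are computed without $Y$, so the last one might as well be the relevant one.

Li (2007) proposed a probabilistic reply, and Artemiou and Li (2009) made it rigorous. Suppose that $\Sigma=\operatorname{Var}(X)$ is orientationally uniform and that the coefficient vector $\beta$ is drawn independently, with full support. Then the squared correlations $\rho_i$ between $Y$ and the principal components satisfy $P(\rho_i\ge\rho_j)>1/2$ for $i<j$. Ni (2011) evaluated this probability under spherical symmetry. The result has since been extended to single-index models and sufficient dimension reduction (Artemiou and Li (2013)), to functional predictors (Jones and Artemiou (2020)), and to kernel principal components (Jones, Artemiou and Li (2020)).

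In all of this work nature treats the response differently from the predictors: it generates $X$, and separately decides how $Y$ depends on $X$. Yet a response is often just one of several variables measured on the same units, and it is the analyst who picks it. This suggests a question that appears not to have been studied.

> If nature selects an orientationally uniform covariance matrix for all $p+1$ variables, and one of them is then called the response, are the leading principal components of the others still favored?

Now $\beta$ and $\Sigma$ are in general dependent, and the earlier arguments do not apply. Nor does the intuition of Li (2007) that the tendency comes from elongated distributions. A Wishart matrix can be very elongated, but we shall see that it produces no tendency at all.

In this paper we find the property that decides the matter, for orthogonally invariant distributions with a continuously differentiable density. Move three eigenvalues so that their sum and product stay fixed while their ellipsoid changes from a pancake toward a cigar. The leading components are weakly favored, conditionally on $\Sigma$, $\operatorname{Var}(Y)$ and the multiple correlation, exactly when no such move lowers the density. The same condition is equivalent to conditional stochastic ordering of the $\rho_i$. It is also equivalent to the conditional ordering of their chances of being the largest, which is the form in which Li (2007) stated his conjecture.

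Section 2 shows, through four classical distributions, that the tendency can be present, absent or reversed. The criterion is formulated and proved in Section 3. Section 4 treats independent eigenvalues. These include the distribution that Li (2007) used for $\Sigma$ in support of his conjecture. Used for the joint covariance matrix in high dimension, it supports Cox.

## 2. The Phenomenon in Four Classical Distributions

Throughout, $p\ge2$, $n=p+1$, and
$$\Omega=\begin{pmatrix}\Sigma&\sigma\\ \sigma^T&s\end{pmatrix}$$
is the random positive definite covariance matrix of $(X^T,Y)^T$. We assume that $U\Omega U^T$ has the same distribution as $\Omega$ for every orthogonal $U$, and that $\Omega$ has a density. Then both $\Omega$ and $\Sigma$ are orientationally uniform in the sense of Artemiou and Li (2009). Let $\mu_1>\cdots>\mu_p$ be the eigenvalues of $\Sigma$, with unit eigenvectors $v_1,\ldots,v_p$, and write
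$$r_k=\operatorname{Corr}(Y,v_k^TX\mid\Omega)=\frac{v_k^T\sigma}{\sqrt{s\mu_k}},\qquad \rho_k=r_k^2,\qquad R^2=\sum_{k=1}^p\rho_k .$$

Table 1 lists four distributions. The exponents may take any values for which the density is integrable.

Table 1. Four invariant distributions and the weights $d_k$ in (2.1).

| Distribution | Density, up to a constant | $d_k$ |
|---|---|---|
| Inverse Wishart | $(\det\Omega)^{-\alpha}\exp(-\operatorname{tr}\Omega^{-1}/2)$ | $\mu_k$ |
| Matrix $F$ | $(\det\Omega)^{\alpha}\det(I+\Omega)^{-\nu}$ | $1+\mu_k$ |
| Wishart | $(\det\Omega)^{\alpha}\exp(-\operatorname{tr}\Omega/2)$ | $1$ |
| Matrix beta | $(\det\Omega)^{\alpha}\det(I-\Omega)^{\nu}$, $\ \Omega<I$ | $1-\mu_k$ |

Their conditional structure is classical; see Dawid (1981). Put $u_k=\sqrt s\,r_k$ and $\tau^2=s-\sum u_k^2$. The Jacobian of $(\sigma,s)\mapsto(u,\tau^2)$ depends only on $\Sigma$, and
$$\det\Omega=\tau^2\det\Sigma,\qquad \operatorname{tr}\Omega=\operatorname{tr}\Sigma+\tau^2+\sum u_k^2,$$
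$$\operatorname{tr}\Omega^{-1}=\operatorname{tr}\Sigma^{-1}+\frac{1+\sum u_k^2/\mu_k}{\tau^2},\qquad \frac{\det(I\pm\Omega)}{\det(I\pm\Sigma)}=1\pm\tau^2\pm\sum\frac{u_k^2}{1\pm\mu_k}.$$
Hence, given $\Sigma$, the vector with entries $u_k/\sqrt{d_k}$ is spherically distributed. The ratio of two of its entries is standard Cauchy, so
$$P(\rho_i>\rho_j\mid\Sigma)=\frac2\pi\arctan\sqrt{d_i/d_j}.\tag{2.1}$$

For the inverse Wishart, $\beta=\Sigma^{-1}\sigma$ is spherical given $\Sigma$, and (2.1) is the formula of Ni (2011). The matrix $F$ gives a weaker tendency and the Wishart gives none. The matrix beta, which includes the uniform distribution on $\{0<\Omega<I\}$, reverses it. Symmetry alone therefore does not settle the question.

## 3. Formulation and Proof of the Criterion

In this section the density of $\Omega$, with respect to Lebesgue measure on the symmetric matrices, is $f(\lambda)$. Here $\lambda=(\lambda_1,\ldots,\lambda_n)$ lists the eigenvalues of $\Omega$, and $f$ is symmetric and continuously differentiable on $(0,\infty)^n$. We write $\partial_af$ for $\partial f/\partial\lambda_a$, and $h[x,y,z]$ for the second divided difference of a function $h$.

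**Definition 3.1.** We call $f$ *prolate* if, for every $\lambda$ with distinct coordinates, the $n$ points
$$(\lambda_a,\ \lambda_a\partial_af(\lambda)),\qquad a=1,\ldots,n,\tag{3.1}$$
lie on the graph of a convex function. We call $f$ *oblate* if they always lie on the graph of a concave function, and *neutral* if they are always collinear.

Thus $f$ is prolate if and only if, for every set $J$ of three indices,
$$\sum_{a\in J}\frac{\lambda_a}{\prod_{b\in J,\,b\ne a}(\lambda_a-\lambda_b)}\,\partial_af(\lambda)\ge0 .$$
The left side is the derivative of $f$ along a motion of three eigenvalues that preserves their sum and product. The motion raises the largest and the smallest and lowers the middle one. It leads from an oblate spheroid, with two equal long axes, to a prolate spheroid, with two equal short ones.

Fix $\mu=(\mu_1,\ldots,\mu_p)$ and $s$. In the basis of principal components, the Schur complement formula gives
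$$\det(zI-\Omega)=Q(z)\prod_{k=1}^p(z-\mu_k),\qquad Q(z)=z-s-\sum_{k=1}^p\frac{s\mu_k\rho_k}{z-\mu_k}.\tag{3.2}$$
So $\lambda$ is a function of $\rho=(\rho_1,\ldots,\rho_p)$, and we write $\varphi(\rho)=f(\lambda)$. The next lemma describes the effect of moving correlation from one component to another.

**Lemma 3.1.** *Let $i<j$, let $\lambda$ be the spectrum at $\rho$, and let $h$ be any function whose graph contains the points (3.1).*

1. *If every $\rho_k>0$, then $\lambda_1>\mu_1>\lambda_2>\cdots>\mu_p>\lambda_n$, and there are $w_1,\ldots,w_n>0$ such that*
$$\frac{\partial\varphi}{\partial\rho_i}-\frac{\partial\varphi}{\partial\rho_j}=s(\mu_i-\mu_j)\sum_{a=1}^nw_a\,h[\lambda_a,\mu_i,\mu_j].\tag{3.3}$$
2. *If $\rho=0$ and $s\notin\{\mu_1,\ldots,\mu_p\}$, then $\varphi$ is differentiable at $\rho$, and the left side of (3.3) equals $s(\mu_i-\mu_j)\,h[s,\mu_i,\mu_j]$.*

**Proof.** In case 1, $Q$ increases from $-\infty$ to $\infty$ on each of the $n$ intervals determined by its poles. This gives the interlacing, and
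$$\frac1{Q(z)}=\sum_a\frac{w_a}{z-\lambda_a},\qquad w_a=\frac1{Q'(\lambda_a)}>0 .$$
Differentiating $Q(\lambda_a)=0$ gives $\partial\lambda_a/\partial\rho_k=s\mu_kw_a/(\lambda_a-\mu_k)$. Since
$$\frac{\mu_i}{x-\mu_i}-\frac{\mu_j}{x-\mu_j}=\frac{(\mu_i-\mu_j)\,x}{(x-\mu_i)(x-\mu_j)},$$
the left side of (3.3) is
$$s(\mu_i-\mu_j)\sum_a\frac{w_a\,h(\lambda_a)}{(\lambda_a-\mu_i)(\lambda_a-\mu_j)}.\tag{3.4}$$
Because $1/Q$ vanishes at each $\mu_k$, we have $\sum_aw_a/(\lambda_a-\mu_k)=0$. By partial fractions, (3.4) is therefore unchanged when an affine function is subtracted from $h$. Subtract the affine function $\ell$ that agrees with $h$ at $\mu_i$ and $\mu_j$. The identity $h(x)-\ell(x)=(x-\mu_i)(x-\mu_j)\,h[x,\mu_i,\mu_j]$ then yields (3.3).

In case 2 the roots $\mu_1,\ldots,\mu_p,s$ of the polynomial (3.2) are simple, so they are smooth functions of $\rho$ near $0$. Their derivatives with respect to $\rho_k$ are $s\mu_k/(\mu_k-s)$ for the root $\mu_k$, the negative of this for the root $s$, and zero for the others. Hence
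$$\frac{\partial\varphi}{\partial\rho_k}(0)=\frac{s\mu_k}{\mu_k-s}\left\{\frac{h(\mu_k)}{\mu_k}-\frac{h(s)}s\right\}=s\,\frac{h(\mu_k)-h(s)}{\mu_k-s}-h(s).$$
Subtracting the case $k=j$ from the case $k=i$ completes the proof. ∎

We can now state the main result. Let $\mathcal F$ be the $\sigma$-field generated by $\Sigma$, $s$ and $R^2$. Conditional statements are meant almost surely.

**Theorem 3.1.** *Suppose $\Omega$ has an orthogonally invariant density $f$ that is continuously differentiable in the eigenvalues. The following are equivalent.*

1. *$f$ is prolate.*
2. *$P(\rho_i>\rho_j\mid\mathcal F)\ge1/2$ whenever $i<j$.*
3. *Given $\mathcal F$, $\rho_j$ is stochastically no greater than $\rho_i$ whenever $i<j$.*
4. *$P(\rho_i=\max_k\rho_k\mid\mathcal F)$ is nonincreasing in $i$.*

*If $f$ is prolate and not neutral then, whenever $i<j$,*
$$P(\rho_i>\rho_j)>\tfrac12,\qquad E\rho_i>E\rho_j,\qquad P(\rho_i=\max_k\rho_k)>P(\rho_j=\max_k\rho_k).\tag{3.5}$$
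*The same statements hold for oblate $f$, with the order of the components reversed.*

**Proof.** Write $r=(r_1,\ldots,r_p)=R\theta$ with $\|\theta\|=1$, and $\theta^2=(\theta_1^2,\ldots,\theta_p^2)$. The matrix $\Omega$ is positive definite exactly when $\Sigma>0$, $s>0$ and $R<1$. In these coordinates Lebesgue measure is
$$s^{p/2}(\det\Sigma)^{1/2}R^{p-1}\,d\Sigma\,ds\,dR\,d\theta.\tag{3.6}$$
So, given $\mathcal F$, $\theta$ has density proportional to $\varphi(R^2\theta^2)$ on the sphere. Ties among the $\rho_k$ have probability zero.

Fix $i<j$, and let $\rho^*$ be $\rho$ with coordinates $i$ and $j$ interchanged. Consider the functions
$$\psi_1=\operatorname{sign}(\rho_i-\rho_j),\qquad \psi_2=\rho_i-\rho_j,$$
$$\psi_3=1\{\rho_i=\max_k\rho_k\}-1\{\rho_j=\max_k\rho_k\},\qquad \psi_4=1\{\rho_i>c\}-1\{\rho_j>c\}.$$
Each satisfies $\psi(\rho^*)=-\psi(\rho)$ and is nonnegative when $\rho_i>\rho_j$. With $\rho=R^2\theta^2$, the conditional mean $E(\psi\mid\mathcal F)$ is a positive multiple of
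$$\Psi(\mu,s,R)=\int\psi(\rho)\varphi(\rho)\,d\theta=\int_{\theta_i^2>\theta_j^2}\psi(\rho)\{\varphi(\rho)-\varphi(\rho^*)\}\,d\theta.\tag{3.7}$$

Suppose $f$ is prolate. If $\rho$ has positive coordinates and $\rho_i>\rho_j$, then along the segment from $\rho^*$ to $\rho$ the $i$th coordinate increases and the $j$th decreases at the same rate. At each point of the segment, apply (3.3) with $h$ the piecewise linear interpolant of (3.1). This $h$ is convex, so $\varphi(\rho)\ge\varphi(\rho^*)$. Thus $\Psi\ge0$, and the choices $\psi_1$, $\psi_4$, $\psi_3$ give statements 2, 3, 4.

Conversely, statements 2, 3, 4 imply $E(\psi\mid\mathcal F)\ge0$ for $\psi=\psi_1,\psi_2,\psi_3$, respectively. In each case $\psi$ is homogeneous, of degree $e=0$ or $1$, and $\Psi$ is continuous. Moreover $\Psi=0$ wherever $(\Sigma,s,R)$ has zero density. Hence $\Psi\ge0$ everywhere. Take $s\notin\{\mu_1,\ldots,\mu_p\}$ and let $R\to0$. By part 2 of Lemma 3.1 and (3.7),
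$$\frac{\Psi(\mu,s,R)}{R^{2e+2}}\to s(\mu_i-\mu_j)\,h[s,\mu_i,\mu_j]\int_{\theta_i^2>\theta_j^2}\psi(\theta^2)(\theta_i^2-\theta_j^2)\,d\theta,$$
where $h$ interpolates (3.1) at $\lambda=(\mu_1,\ldots,\mu_p,s)$. The integral is positive, so $h[s,\mu_i,\mu_j]\ge0$. Any $\lambda$ with distinct coordinates, together with any three of those coordinates, can be labeled in this way for some $i<j$. Therefore $f$ is prolate.

To prove (3.5), choose $\lambda_1>\cdots>\lambda_n$ at which the points (3.1) are not collinear. Let $\Omega_0=U_0\operatorname{diag}(\lambda)U_0^T$, where $U_0$ is orthogonal and its last row equals $1/\sqrt2$ in positions $i$ and $i+1$. Then $\Sigma$ has the distinct eigenvalues
$$\lambda_1,\ldots,\lambda_{i-1},\ (\lambda_i+\lambda_{i+1})/2,\ \lambda_{i+2},\ldots,\lambda_n,$$
and $\rho_i$ is the only nonzero $\rho_k$. Perturb $U_0$ slightly to an orthogonal $U$ whose last row has no zero entry. Then $\rho_i$ remains the unique maximum. Also
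$$\frac1{Q(z)}=\{(zI-\Omega)^{-1}\}_{nn}=\sum_a\frac{U_{na}^2}{z-\lambda_a}\tag{3.8}$$
now has $n$ poles, which forces every $\rho_k>0$.

At this point the terms of (3.3) are nonnegative. They cannot all vanish, for then all the points (3.1) would lie on the line $\ell$. Hence $\varphi(\rho)>\varphi(\rho^*)$. By continuity this inequality holds on an open set of matrices on which $\rho_i$ is the unique maximum. There $\psi_1,\psi_2,\psi_3$ are positive, and (3.5) follows from (3.7). The oblate case is the same, with the signs reversed. ∎

The position that the rank of a component says nothing about its relevance now has an exact description.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $P(\rho_i>\rho_j\mid\mathcal F)=1/2$ for all $i\ne j$ if and only if $f$ is a function of $\operatorname{tr}\Omega$ and $\det\Omega$. In that case $\rho/R^2$ is Dirichlet$(1/2,\ldots,1/2)$ and independent of $\mathcal F$.*

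**Proof.** We have $\operatorname{tr}\Omega=\operatorname{tr}\Sigma+s$ and $\det\Omega=s(1-R^2)\det\Sigma$. If $f$ depends only on these, then $\theta$ is uniform given $\mathcal F$, which gives both conclusions.

Conversely, if all the probabilities equal $1/2$, then $f$ is both prolate and oblate, hence neutral. By continuity, $\nabla f$ lies in the span of the gradients of $\sum\lambda_a$ and $\sum\log\lambda_a$ wherever the coordinates are not all equal. A joint level set of these two functions is either a single point or the smooth boundary of a convex body of dimension $p\ge2$. It is therefore connected, and $f$ is constant on it. ∎

For a density proportional to $\exp\{-\sum_aV(\lambda_a)\}$ we have $\lambda_a\partial_af=-f\,\lambda_aV'(\lambda_a)$. So $f$ is prolate exactly when $xV'(x)$ is concave. For such densities the criterion also governs the unconditional inequality of Artemiou and Li (2009), provided we allow the density to be multiplied by a Wishart density.

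**Theorem 3.2.** *Suppose $V$ is three times continuously differentiable on $(0,\infty)$ and $f_0=\exp\{-\sum_aV(\lambda_a)\}$ is integrable over the positive definite matrices. For $\alpha,\nu>0$, let $P_{\alpha,\nu}$ have density proportional to $(\det\Omega)^\alpha e^{-\nu\operatorname{tr}\Omega}f_0$. Fix any $i<j$. Then $P_{\alpha,\nu}(\rho_i>\rho_j)\ge1/2$ for all $\alpha,\nu>0$ if and only if $xV'(x)$ is concave. If it is concave and not affine, the inequality is strict.*

**Proof.** The extra factor adds an affine function to $xV'(x)$, so sufficiency and strictness follow from Theorem 3.1.

If $xV'(x)$ is not concave, it is strictly convex on an open interval $J$. Choose $x_0\in J$ and put
$$D(\Omega)=\sum_a\{\lambda_a/x_0-1-\log(\lambda_a/x_0)\}\ge0 .$$
For some $\varepsilon>0$, the inequality $D\le\varepsilon$ forces all eigenvalues into $J$. Let $\Omega^*$ be obtained from $\Omega$ by interchanging $r_i$ and $r_j$. This map preserves the measure (3.6). Since $D$ depends only on the trace and determinant, it is constant along the segment from $\rho^*$ to $\rho$. Applying (3.3) to $f_0$, with $h(x)=-f_0(\lambda)\,xV'(x)$, we find that $f_0(\Omega)<f_0(\Omega^*)$ almost everywhere on $\{\rho_i>\rho_j,\ D\le\varepsilon\}$.

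Now take $\alpha=N$ and $\nu=N/x_0$. Then $2P_{\alpha,\nu}(\rho_i>\rho_j)-1$ is a positive multiple of
$$\int_{\rho_i>\rho_j}e^{-ND}\{f_0(\Omega)-f_0(\Omega^*)\}\,d\Omega\le-c\,e^{-N\varepsilon/2}+e^{-N\varepsilon}\int f_0\,d\Omega,$$
where $c>0$ is the integral of $f_0(\Omega^*)-f_0(\Omega)$ over $\{\rho_i>\rho_j,\ D\le\varepsilon/2\}$. The right side is negative for large $N$. ∎

Up to affine terms and positive factors, $xV'(x)$ equals $-1/x$ for the inverse Wishart, $x/(1+x)$ for the matrix $F$, and $0$ for the Wishart, in agreement with Table 1. The criterion also applies where no formula like (2.1) is available.

The Riemannian normal distribution of Said, Bombrun, Berthoumieu and Manton (2017), centered at $I$, has $xV'(x)=\log x$ in the same sense, so it satisfies (3.5). The density proportional to $\exp(-\operatorname{tr}\Omega^2)$ on the positive definite matrices has $xV'(x)=2x^2$, so it reverses (3.5).

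For an example not of product form, let $A=\log\Omega$ have density proportional to $\exp(-\operatorname{tr}A^2/2c)$. This is the isotropic case of the lognormal prior of Leonard and Hsu (1992), and
$$f\propto\prod_a\lambda_a^{-1}e^{-(\log\lambda_a)^2/2c}\prod_{a<b}\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}.$$
Up to an additive constant, $\lambda_a\partial_a\log f$ is the value at $x=\lambda_a$ of $-c^{-1}\log x+\sum_{b=1}^n\zeta(x/\lambda_b)$, where
$$\zeta(x)=\frac1{\log x}-\frac1{x-1}=\int_0^1\!\!\int_0^1u\,(1-t+tx)^{u-1}\,dt\,du .$$
Since $\zeta$ is convex and $-\log x$ is strictly convex, $f$ is prolate and not neutral, and (3.5) holds.

Two ingredients of this section have precedents. The interchange in (3.7) is the standard argument for functions decreasing in transposition (Hollander, Proschan and Sethuraman (1977)). Differentiating a function of the roots of a polynomial with respect to its coefficients is the method by which Borisov, Neff, Sra and Thiel (2017) proved the sum of squared logarithms inequality. For the Riemannian normal, the inequality $\varphi(\rho)\ge\varphi(\rho^*)$ is an instance of theirs. The function $xV'(x)$ appears in a related sufficient condition of Šilhavý (2015).

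## 4. Independent Eigenvalues

Perhaps the simplest orientationally uniform matrix is $\Omega=U\operatorname{diag}(\lambda)U^T$, where the $\lambda_a$ are independent and identically distributed, and $U$ is independent of them and uniform on the orthogonal group. Its density contains the singular factor $\prod_{a<b}|\lambda_a-\lambda_b|^{-1}$, so Section 3 does not apply. We study it as $p\to\infty$.

We may write $U_{na}^2=\gamma_a/S$, where the $\gamma_a$ are independent $\chi_1^2$ variables, independent of $\lambda$, and $S=\sum\gamma_a$. A standard Stieltjes transform calculation gives the average behavior of the correlations.

**Proposition 4.1.** *Suppose the $\lambda_a$ have a density $g$ with bounded support and mean $m$, and let $G(z)=\int g(x)(z-x)^{-1}dx$. If $g$ is positive and Lipschitz near a compact interval $J\subset(0,\infty)$, then*
$$\sum_{k:\,\mu_k\in J}\rho_k\ \xrightarrow{P}\ \int_J\frac{g(x)\,dx}{m\,x\,|G(x+\mathrm i0)|^2}.$$

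**Proof.** By (3.8) and the law of large numbers, $s\to m$ and $1/Q(z)\to G(z)$ in probability for nonreal $z$. By (3.2), the measure with mass $s\mu_k\rho_k$ at $\mu_k$ then converges weakly, in probability, to the measure with Stieltjes transform $z-m-1/G(z)$. Near $J$ this measure has density $\pi^{-1}\operatorname{Im}\{1/G(x+\mathrm i0)\}=g(x)/|G(x+\mathrm i0)|^2$. Dividing by $mx$ gives the result. ∎

By interlacing, the $\mu_k$ also have limiting density $g$. So the average of $p\rho_k$ over the components with variance near $x$ approaches $1/\{mx|G(x+\mathrm i0)|^2\}$. For the uniform distribution on $(0,1)$ this is $2/\{x(\pi^2+l^2)\}$, where $l=\log\{x/(1-x)\}$. The denominator has derivative $\pi^2+l^2+2l/(1-x)\ge\pi^2-4>0$, so the average correlation falls as the variance rises, throughout the spectrum. At the lower edge the reversal is extreme.

**Theorem 4.1.** *Suppose the $\lambda_a$ are uniform on $(0,c)$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process, independent of the $\chi^2_1$ sequence $\gamma_1,\gamma_2,\ldots$. As $p\to\infty$,*

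1. *for each fixed $k$, $(\log p)^2(\rho_p,\ldots,\rho_{p-k+1})$ converges in distribution to $2(\gamma_1/\Gamma_1,\ldots,\gamma_k/\Gamma_k)$;*
2. *for each $\varepsilon>0$, $\lim_{k\to\infty}\limsup_pP\{(\log p)^2\max_{i\le p-k}\rho_i>\varepsilon\}=0$;*
3. *$P(\rho_1>\rho_p)\to0$, and*
$$P(\rho_p=\max_i\rho_i)\to E\left[\frac{\gamma_1}{E\{\max(\gamma_1,\gamma_2)\mid\gamma_1\}}\right]\approx0.44 .$$

**Proof.** Correlations do not depend on scale, so take $c=1$, and put $L=\log n$. Let $t_1<\cdots<t_n$ be the ordered values of $n\lambda_a$, and relabel the $\gamma_a$ accordingly. The $\gamma_a$ remain independent $\chi_1^2$ variables, independent of the $t_a$, and $(t_1,\ldots,t_k)$ converges in distribution to $(\Gamma_1,\ldots,\Gamma_k)$.

Let $T(z)=\sum_a\gamma_a/(z-t_a)$. By (3.2) and (3.8), its zeros are $y_k=n\mu_{p+1-k}\in(t_k,t_{k+1})$, and
$$\frac1{T(z)}=\frac{z-ns}S-\sum_k\frac{m_k}{z-y_k},\qquad \frac1{m_k}=\sum_a\frac{\gamma_a}{(y_k-t_a)^2},\qquad \rho_{p+1-k}=\frac S{ns}\cdot\frac{m_k}{y_k}.\tag{4.1}$$
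Since $S/(ns)\to2$ in probability, it suffices to study $m_k/y_k$.

Let $W(t)=\sum_{t_a\le t}\gamma_a$ for $0\le t\le n$. It has mean $t$ and variance at most $3t$. For $q=1,2,\ldots$, Chebyshev's inequality at $t=\min(q^4,n)$ gives $P(|W(t)-t|>Kq^3)\le3/(Kq)^2$. Summing over $q$, and using the monotonicity of $W$ between these points, we obtain
$$|W(t)-t|\le K_n(1+t)^{3/4}\quad\text{for all }t\in[0,n],\qquad K_n=O_P(1).\tag{4.2}$$

We prove statement 1 first. Integration by parts, (4.2), and $1/t_1=O_P(1)$ give
$$\sum_a\gamma_a/t_a=L+O_P(1),\qquad \sum_a\gamma_a/t_a^2=O_P(1).$$
For $a\ge k+2$ we have $t_a-y_k\ge\delta t_a$, where $\delta=1-t_{k+1}/t_{k+2}$ and $1/\delta=O_P(1)$. Hence
$$\sum_{a\ge k+2}\frac{\gamma_a}{t_a-y_k}=L+O_P(1),\qquad \sum_{a\ge k+2}\frac{\gamma_a}{(t_a-y_k)^2}=O_P(1).$$
For $a<k$ we have $y_k-t_a\ge t_k-t_{k-1}$, so these terms contribute $O_P(1)$ to the corresponding sums. The equation $T(y_k)=0$ thus reads
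$$\frac{\gamma_k}{y_k-t_k}=\frac{\gamma_{k+1}}{t_{k+1}-y_k}+L+O_P(1).$$
The first term on the right is positive, so $y_k-t_k\to0$ in probability, and this in turn makes that term $O_P(1)$. By (4.1), $1/m_k=\{L+O_P(1)\}^2/\gamma_k+O_P(1)$. Therefore $L^2m_k/y_k-\gamma_k/t_k\to0$ in probability, which proves statement 1.

For statement 2, let $z=x+\mathrm ix^{7/8}$ with $1\le x\le n$, and let $T_0(z)=\int_0^n(z-t)^{-1}dt$. Then
$$T(z)-T_0(z)=\frac{W(n)-n}{z-n}-\int_0^n\frac{W(t)-t}{(z-t)^2}\,dt .$$
Apply (4.2), splitting the integral at $t=2x$, and treating $x\le n/2$ and $x>n/2$ separately in the first term. This gives $|T(z)-T_0(z)|\le CK_nx^{-1/8}$ for an absolute constant $C$.

Now $-\operatorname{Im}T_0(z)\in[\pi/4,\pi]$, and $|\operatorname{Re}T_0(z)|\ge L/2-O(1)$ when $x\le\sqrt n$. So, for large $n$ and $x\ge x_0=\max\{1,(2CK_n)^8\}$, we have $1/4\le-\operatorname{Im}T(z)\le4$. If also $x\le\sqrt n$, then $|T(z)|\ge L/4$.

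Every term of the expansion of $1/T$ in (4.1) has positive imaginary part at $z$. Taking $x=y_l$ and keeping only the $l$th pole gives $m_l\le y_l^{7/8}\{-\operatorname{Im}T(z)\}/|T(z)|^2$. Thus, for $y_l\ge x_0$, the ratio $m_l/y_l$ is at most $64\,y_l^{-1/8}/L^2$ if $y_l\le\sqrt n$, and at most $4n^{-1/16}$ otherwise. On the event $t_k\ge x_0$ it follows that
$$L^2\max_{l\ge k}m_l/y_l\le64\,t_k^{-1/8}+4L^2n^{-1/16}.$$
Since $x_0=O_P(1)$ and $\Gamma_k\to\infty$, statement 2 follows.

Statements 1 and 2 give $P(\rho_1>\rho_p)\to0$. The sequence $\gamma_k/\Gamma_k$ tends to zero and has a unique maximum almost surely. So they also show that $P(\rho_p=\max_i\rho_i)$ tends to the probability that this maximum is at $k=1$. Given $\Gamma_1=t$ and $\gamma_1=b$, the number of $k\ge2$ with $\gamma_k/\Gamma_k>b/t$ is Poisson with mean
$$\int_t^\infty P(\gamma_2>bx/t)\,dx=\frac tb\,E(\gamma_2-b)_+ .$$
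Integrating the probability that this number is zero against $e^{-t}dt$ gives $b/E\max(b,\gamma_2)$. Averaging over $b$ gives the stated limit, whose value is obtained by numerical integration. ∎

We close with two cautions. All of these results concern population correlations. Also, the necessity in Theorem 3.1 refers to conditioning on $\mathcal F$, and the unconditional inequality for a single distribution can hold without it. For example, any density that depends only on $\operatorname{tr}\Omega^{-1}$ and $\det\Omega$ satisfies (2.1) with $d_k=\mu_k$, whether or not it is prolate. What the results show is that the tendency observed by Artemiou and Li (2009) does not follow from nature's indifference to orientation once that indifference extends to the response.
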